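\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\od}{\mathcal{O}(d)}
\newcommand{\odn}{\mathcal{O}(d)^n}
\newcommand{\sod}{\mathcal{SO}(d)}
\newcommand{\sodn}{\mathcal{SO}(d)^n}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bU}{\bm{U}}
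\newcommand{\bV}{\bm{V}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\hG}{\widehat{\bm{G}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dF}{\operatorname{d}_F}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\skw}{\operatorname{skew}}
\newcommand{\Sync}{\mathsf{Sync}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{\bf\Large The Complexity of Rotation Group Synchronization\\ under Deterministic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rotation group synchronization is the task of estimating $\bG^\star\in\sodn$ from $\bC=\bG^\star\bG^{\star\top}+\bD$. Suppose that the noise is only known to satisfy $\|\bD\|\le\alpha$ and $\|\bD\bG^\star\|_\infty\le\beta$. The least-squares estimator is consistent whenever $\alpha=o(n)$, but existing guarantees for computing it end at a small multiple of $n^{3/4}$. We determine its computational cost for fixed $d$ and $\alpha\le n^{1-\delta}$. Put $\kappa=\alpha^2\min\{\alpha,\beta\}^2/n^3$ when $\beta/n$ is at most a constant smaller than $\sqrt2$, and $\kappa=\alpha^2/n$ when $\beta/n\ge\sqrt2$. We give a deterministic algorithm that attains the optimal value up to $n^{-D}$ in time $(nD^\kappa)^{O(1)}$. We also prove that, under the Exponential Time Hypothesis, time $(nD^\kappa)^{\Omega(1)}$ is necessary for $12\le D\le n$. Inverse-polynomial accuracy thus costs $2^{\Theta(\kappa)}$ and exponential accuracy costs $n^{\Theta(\kappa)}$, up to polynomial factors. In particular, the order $n^{3/4}$ is a threshold of the problem itself, and every constant multiple of it is tractable. Finally, we exhibit a noise range in which the rotation problem is solvable in polynomial time while its relaxation to the orthogonal group is NP-hard.
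\end{abstract}

\section{Introduction}

In a synchronization problem one observes noisy ratios of unknown group elements and tries to reconstruct the elements. For the rotation group, the ground truth is a stack $\bG^\star=[\bG_1^\star;\ldots;\bG_n^\star]\in\sodn$ and the data are
\begin{equation}\label{model}
\bC=\bG^\star\bG^{\star\top}+\bD,
\end{equation}
where $\bD$ is symmetric with zero diagonal blocks. Such data arise in structure from motion, cryo-electron microscopy and robot mapping. The least-squares estimator is a solution $\hG$ of
\begin{equation}\label{SyncR}\tag{Sync-R}
\max_{\bG\in\sodn} f(\bG):=\tr(\bG^\top\bC\bG),
\end{equation}
and it is often approached through the relaxation
\begin{equation}\label{SyncO}\tag{Sync-O}
\max_{\bG\in\odn} f(\bG).
\end{equation}
For arbitrary $\bC$ the problem is NP-hard already when $d=2$ \cite{ZH06}. A long line of work asks how small $\bD$ has to be for it to become tractable. Deterministic answers are usually phrased in terms of two quantities, $\|\bD\|$ and $\|\bD\bG^\star\|_\infty$.

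One group of answers concerns the semidefinite relaxation, proposed for phases in \cite{Sin11}. It is tight when $\|\bD\|$ is below a small multiple of $n^{3/4}$ and $\|\bD\bG^\star\|_\infty$ is suitably small; see \cite{BBS17} for phases and \cite{WZZ22,Lin23} for $\od$. With a bound on $\|\bD\|$ alone, the known range is of order $\sqrt n$ \cite{MB24}. The landscape of low-rank factorizations of the relaxation is studied in \cite{Lin23,MB24,Lin26}.

A second group concerns iterative methods. The generalized power method converges to the estimator \cite{Bou16,LYS17,ZWS21}, and the best of these analyses again reaches the order $n^{3/4}$. The work closest to ours is that of Zhu, Li and So \cite{ZLS23}. They study local strong concavity on the quotient $\odn/\od$ and derive linear convergence of the Riemannian gradient method for \eqref{SyncR} when $\|\bD\|\le n^{3/4}/(80\sqrt d)$ and $\|\bD\bG^\star\|_\infty\le n/(400d)$. For Gaussian noise one can go as far as $\|\bD\|\asymp n/\sqrt{\log n}$ \cite{ZB18,Lin22} (see also \cite{PHCH26}), but the arguments rely on independence. The results of \cite{LYS23,GZ23} bound the estimation error without solving \eqref{SyncR}.

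Several different techniques therefore stop at $n^{3/4}$, although the estimator remains accurate on average whenever $\|\bD\|=o(n)$. To our knowledge, these works and their successors give neither an algorithm nor a lower bound for the deterministic problem between the two scales.

We provide both, and they match. Let $\Sync(\alpha,\beta,D)$ denote the following task. The input is a rational matrix $\bC$, with at most $n^2$ bits per entry, which is promised to have the form \eqref{model} for some $\bG^\star\in\sodn$ with
\[
\|\bD\|\le\alpha\quad\text{and}\quad\|\bD\bG^\star\|_\infty\le\beta .
\]
The output is a rational $\bG\in\sodn$ with $f(\bG)\ge f(\hG)-n^{-D}$. The cost of this task is governed by
\begin{equation}\label{kappa}
\kappa:=\begin{cases}
\alpha^2\min\{\alpha,\beta\}^2/n^3, & \text{if }\beta<\sqrt2\,n,\\[2pt]
\alpha^2/n, & \text{if }\beta\ge\sqrt2\,n.
\end{cases}
\end{equation}
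For fixed $d\ge2$ and $\alpha\le n^{1-\delta}$, our contributions are the following.
\begin{itemize}
\item We solve \eqref{SyncR} to accuracy $n^{-D}$ in time $D^{O(k)}n^{O(1)}$ whenever a maximizer has at most $k$ \emph{soft} blocks, that is, blocks that are not held firmly in place by the others (Theorem~\ref{thm-alg}). Unless $\beta/n$ approaches $\sqrt2$ from below, there are only $O(\kappa)$ soft blocks. Hence $\Sync(\alpha,\beta,D)$ is solvable in time $(nD^\kappa)^{O(1)}$ for $D\le n$ (Corollary~\ref{cor-upper}).
\item Under the Exponential Time Hypothesis (ETH), every algorithm needs time $(nD^\kappa)^{\Omega(1)}$ for $12\le D\le n$ (Theorem~\ref{thm-lower}). So the dependence on both noise parameters and on the accuracy is optimal up to the constant in the exponent. For $\beta=bn$ with $0<b<\sqrt2$, polynomial time ends at $\alpha\asymp n^{3/4}$ for exponential accuracy, which is what a linearly convergent method delivers. For inverse-polynomial accuracy it ends at $\alpha\asymp n^{3/4}(\log n)^{1/4}$ (Corollary~\ref{cor-thresholds}).
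\item The critical ratio $\sqrt2$ is specific to rotations. For $\beta=n$ and $n^{1/2+\varepsilon}\le\alpha\le n^{3/4}$, problem \eqref{SyncR} is solvable in polynomial time, whereas \eqref{SyncO} is NP-hard (Proposition~\ref{prop-O}).
\end{itemize}

The algorithm expresses all blocks, up to a tiny error, as polynomials of low degree in $O(k)$ of them. This is an effective form of the classical Lyapunov--Schmidt reduction. Separating clear-cut variables from a few ambiguous ones is also familiar from dense discrete problems \cite{KS09}. The lower bound frees $\Omega(\kappa)$ rotations and stores $\Omega(\log D)$ bits in the angle of each. Encoding assignments by roots of unity goes back to Plaisted \cite{Pla84}, and our use of weakly coupled auxiliary blocks is inspired by the perturbative gadgets of Hamiltonian complexity \cite{KKR06,JF08}.

\subsection{Notation}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\sym$ and $\skw$ for the symmetric and skew-symmetric parts of a matrix. The $d\times d$ blocks of $\bX\in\mathbb R^{nd\times d}$ are $\bX_i$, and $\|\bX\|_\infty:=\max_i\|\bX_i\|_F$. As in \cite{ZLS23},
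\[
\dF([\bX],[\bY]):=\min_{\bQ\in\od}\|\bX-\bY\bQ\|_F .
\]
For complex matrices, $\top$ is the transpose without conjugation, $*$ is the conjugate transpose, and the norms are the usual Hermitian ones. The unit circle is $\mathbb T$.

We fix $d\ge2$ and rational numbers $\delta\in(0,\frac12]$ and $\theta\in(0,\frac12)$. Constants in $O(\cdot)$ depend only on these three, and $n$ is large in terms of them. We put
\[
\bA:=\bC/n,\qquad \rho:=n^{-\delta},\qquad \lambda:=\sqrt\rho ,
\]
so that $\rho\sqrt n\ge1$. The bit length of the input is $L$, and running times count bit operations.

\subsection{Organization}
Section~\ref{sec-pre} collects the tools. Section~\ref{sec-soft} counts the soft blocks of the estimator. Section~\ref{sec-red} eliminates the other blocks, and Section~\ref{sec-alg} turns the elimination into an algorithm. Section~\ref{sec-lower} proves the lower bound. Section~\ref{sec-con} lists what remains open.

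\section{Preliminaries}\label{sec-pre}

\subsection{Basic Facts on Computation}
We quote two results. The first is due to Renegar \cite{Ren92}; see also \cite[Chapter 13]{BPR06}.

\begin{fact}\label{fact-ren}
Consider a fixed number of polynomial inequalities in $p$ real variables, of degree at most $q\ge2$ and with integer coefficients of at most $b$ bits. Suppose that all solutions have norm at most $2^b$. In time $q^{O(p)}b^{O(1)}$ one can decide whether a solution exists and, if so, find a rational point within distance $2^{-b}$ of a solution.
\end{fact}

ETH asserts that, for some $c>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{c\nu})$. The sparsification lemma \cite{IPZ01} and the standard linear-size reductions through not-all-equal satisfiability \cite[Chapter 9]{Pap94} give the second result.

\begin{fact}\label{fact-eth}
Under ETH there is $c_0>0$ such that the size of a maximum cut in a loopless multigraph with at most $\nu$ vertices and at most $\nu$ edges cannot be computed in time $O(2^{c_0\nu})$.
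\end{fact}

\subsection{Properties of the Rotation Group}
For $\bX\in\mathbb R^{d\times d}$, let $\dist(\bX)$ be its Frobenius distance to $\sod$, and let $\Pi(\bX)$ be the set of nearest rotations. These are exactly the maximizers of $\langle\bX,\cdot\rangle$ on $\sod$. Since $d$ is fixed, a rational rotation within $2^{-b}$ of $\Pi(\bX)$ can be found in time polynomial in $b$ and the bit length of $\bX$. One approximates a nearest rotation and rounds its Givens factors to rational points of the circle.

The constant $\sqrt2$ in \eqref{kappa} comes from the next lemma. It is the reach of $\sod$ in the sense of Federer \cite{Fed59}.

\begin{lemma}\label{lem-proj}
Let $\bR\in\Pi(\bX)$. Then $\bR^\top\bX$ is symmetric. If $\dist(\bX)\le(1-t)\sqrt2$ for some $t>0$, then
\[
\|\bR-\bR'\|_F\le\frac2t\|\bX-\bX'\|_F\quad\text{for all }\bX'\in\mathbb R^{d\times d}\text{ and }\bR'\in\Pi(\bX').
\]
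\end{lemma}
\begin{proof}
Symmetry of $\bP:=\bR^\top\bX$ is the first-order optimality condition. The matrix $\bM:=\bI-\sym(\bR^\top\bR')$ is positive semidefinite with trace $\frac12\|\bR-\bR'\|_F^2$. Since $\bR^\top\bR'$ is a rotation, the nonzero eigenvalues of $\bM$ come in equal pairs, so $\|\bM\|_F\le\tr(\bM)/\sqrt2$. As $\|\bP-\bI\|_F=\dist(\bX)$, we get
\[
\langle\bX,\bR-\bR'\rangle=\langle\bP,\bM\rangle\ge\tr(\bM)-\dist(\bX)\|\bM\|_F\ge\frac t2\|\bR-\bR'\|_F^2 .
\]
Add $\langle\bX',\bR'-\bR\rangle\ge0$ and apply the Cauchy--Schwarz inequality.
\end{proof}

Let $\bG^\top\bG=\bH^\top\bH=n\bI$. We say that $\bG$ is \emph{aligned} with $\bH$ if $\|\bG-\bH\|_F=\dF([\bG],[\bH])$. Then $\bH^\top\bG$ is symmetric positive semidefinite, and expanding $\bG^\top\bG=n\bI$ gives
\begin{equation}\label{slice}
\bH^\top(\bG-\bH)=-\tfrac12(\bG-\bH)^\top(\bG-\bH).
\end{equation}
Alignment is achieved by replacing $\bG$ with $\bG\bQ$ for some $\bQ\in\od$, which does not change $f$. The two components of $\od$ are at distance $2$. Hence $\bQ$ is a rotation whenever $\bG,\bH\in\sodn$ and $\dF([\bG],[\bH])<2\sqrt n$. This will hold each time we align two points of $\sodn$.

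\section{Estimation: Counting the Soft Blocks}\label{sec-soft}

In Sections~\ref{sec-soft}--\ref{sec-alg} we assume \eqref{model} with $\|\bD\|\le\rho n$. We begin with a variant of \cite[Lemma 4.1]{ZLS23} that keeps track of both noise parameters.

\begin{lemma}[$\ell_2$ Error]\label{lem-l2}
If $\bG^\top\bG=n\bI$ and $f(\bG)\ge f(\bG^\star)$, then
\[
\dF([\bG],[\bG^\star])\le8\sqrt{d/n}\,\min\{\|\bD\|,\|\bD\bG^\star\|_\infty\}=O(\rho\sqrt n).
\]
\end{lemma}
\begin{proof}
Align $\bG$ with $\bG^\star$, and put $\bE=\bG-\bG^\star$ and $\bM=\bG^{\star\top}\bG$. Since $\bm0\preceq\bM\preceq n\bI$, we have $\|\bM\|_F^2\le n\tr(\bM)=n^2d-\frac n2\|\bE\|_F^2$. Using $\|\bD\|\le n/4$, we obtain
\[
0\le\|\bM\|_F^2-n^2d+2\langle\bD\bG^\star,\bE\rangle+\langle\bE,\bD\bE\rangle\le2\|\bD\bG^\star\|_F\|\bE\|_F-\frac n4\|\bE\|_F^2 .
\]
Thus $\|\bE\|_F\le8\|\bD\bG^\star\|_F/n$. Finally, $\|\bD\bG^\star\|_F$ is bounded by both $\sqrt{nd}\,\|\bD\|$ and $\sqrt n\,\|\bD\bG^\star\|_\infty$.
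\end{proof}

Let $\hG$ solve \eqref{SyncR}. Varying one block shows that $\hG_i$ maximizes $\langle\sum_{j\ne i}\bC_{ij}\hG_j,\cdot\rangle$ over $\sod$. It also maximizes $\langle\bC_{ii}\hG_i,\cdot\rangle$, because $\bC_{ii}=\bI$. Therefore
\begin{equation}\label{fp}
\hG_i\in\Pi\big((\bA\hG)_i\big)\quad\text{for all }i\in[n].
\end{equation}
We call block $i$ \emph{soft} if $\dist((\bA\hG)_i)>(1-\theta)\sqrt2$. At all other blocks, Lemma~\ref{lem-proj} shows that \eqref{fp} is stable under perturbation. A global rotation of $\hG$ does not change the set of soft blocks.

\begin{prop}[Number of Soft Blocks]\label{prop-soft}
Every solution of \eqref{SyncR} has at most $4d\|\bD\|^2/n$ soft blocks. If $\|\bD\bG^\star\|_\infty\le(1-2\theta)\sqrt2\,n$, then their number is also at most
\[
\frac{64d}{\theta^2}\cdot\frac{\|\bD\|^2\min\{\|\bD\|,\|\bD\bG^\star\|_\infty\}^2}{n^3}.
\]
\end{prop}
\begin{proof}
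Align $\hG$ with $\bG^\star$ and put $\bE=\hG-\bG^\star$. Then
\[
(\bA\hG)_i-\bG_i^\star=\tfrac1n\bG_i^\star\bG^{\star\top}\bE+\tfrac1n(\bD\hG)_i .
\]
By \eqref{slice} and Lemma~\ref{lem-l2}, the first term on the right has norm $O(\rho^2)$. So every soft block satisfies
\[
\|(\bD\hG)_i\|_F\ge\big((1-\theta)\sqrt2-O(\rho^2)\big)n\ge n/2 .
\]
The first bound follows from $\|\bD\hG\|_F^2\le nd\|\bD\|^2$. Under the additional assumption, every soft block satisfies $\|(\bD\bE)_i\|_F\ge(\sqrt2\theta-O(\rho^2))n\ge\theta n$. There are at most $\|\bD\|^2\|\bE\|_F^2/(\theta n)^2$ such blocks, and Lemma~\ref{lem-l2} gives the second bound.
\end{proof}

\section{Dimension Reduction on the Quotient}\label{sec-red}

This section shows that a maximizer with few soft blocks lies very close to a polynomially parametrized set of low dimension and low degree. We first remove the global rotation. For $\bH\in\sodn$, define the quadratic map
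\[
Y_{\bH}(\bG):=\bA\bH+\frac1n(\bC-\bH\bH^\top)(\bG-\bH)-\frac1{2n}\bH(\bG-\bH)^\top(\bG-\bH).
\]
By \eqref{slice}, it agrees with $\bG\mapsto\bA\bG$ on the representatives that are aligned with $\bH$. Unlike that linear map, it is a strong contraction near $\bH$.

\begin{lemma}\label{lem-slice}
Let $K\ge1$. Let $\hG$ be a maximizer that is aligned with $\bH\in\sodn$ and satisfies $\|\hG-\bH\|_F\le K\rho\sqrt n$. Then $Y_{\bH}$ is $O(K\rho)$-Lipschitz on
\[
\mathcal N:=\{\bG\in\mathbb C^{nd\times d}:\|\bG-\hG\|_F\le K\rho\sqrt n\}.
\]
In particular, $\|\bA\hG-\bA\bH\|_F=O(K\rho)\|\hG-\bH\|_F$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem-l2} gives $\|\bC-\bH\bH^\top\|\le\|\bD\|+2\sqrt n\,\dF([\bH],[\bG^\star])=O(K\rho n)$. Since $\|\bH\|=\sqrt n$, the derivative of the quadratic term at $\bG\in\mathcal N$ has norm at most $\|\bG-\bH\|_F/\sqrt n\le2K\rho$. The last claim follows from $Y_{\bH}(\hG)=\bA\hG$ and $Y_{\bH}(\bH)=\bA\bH$.
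\end{proof}

In the presence of soft blocks the generalized power method need not converge to $\hG$. Its usual analysis \cite{LYS17,ZB18,LYS23} still yields a good base point.

\begin{lemma}[Base Point]\label{lem-base}
Suppose that a maximizer $\hG$ has at most $k$ soft blocks, where $k\ge1$. In time $L^{O(1)}$ one can compute two rational points of $\sodn$ such that one of them, $\bH$, satisfies
\[
\dF([\bH],[\hG])\le K\rho\sqrt n\quad\text{and}\quad\dF([\bH],[\hG])=O(\sqrt k),
\]
where $K\ge1$ is a constant.
\end{lemma}
\begin{proof}
Let the columns of $\bm\Phi$ span the top $d$-dimensional eigenspace of $\bC$, with $\bm\Phi^\top\bm\Phi=n\bI$. The spectral gap is at least $n/2$, so such a matrix can be computed to Frobenius accuracy $1$ in polynomial time. By Lemma~\ref{lem-l2}, it is within $O(\rho\sqrt n)$ of $\bG^\star\bQ$ for some $\bQ\in\od$. We make two runs, one for each sign of its last column, and analyze the run in which $\bQ\in\sod$.

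Project the blocks to $\sod$ to obtain $\bH^0$, and let $\bH^{t+1}$ be the blockwise projection of $\bA\bH^t$. Each projection is replaced by a rational rotation within distance $1/n$. Put $e_t=\dF([\bH^t],[\hG])$. Projection at most doubles the distance to a given rotation, so $e_0=O(\rho\sqrt n)$.

Let $k_0$ be the number of soft blocks. Proposition~\ref{prop-soft} gives $k_0\le4d\rho^2n$. We can therefore fix $K$ so that $e_0\le K\rho\sqrt n$ and $2\sqrt{dk_0}+1\le\frac K2\rho\sqrt n$. Suppose that $e_t\le K\rho\sqrt n$, and align $\hG$ with $\bH^t$. At the blocks that are not soft, apply \eqref{fp} and Lemmas~\ref{lem-proj} and~\ref{lem-slice}. At the soft blocks, bound the error by $2\sqrt d$. This gives
\[
e_{t+1}\le O(K\rho)e_t+2\sqrt{dk_0}+1\le\tfrac12e_t+2\sqrt{dk_0}+1\le K\rho\sqrt n .
\]
After $\lceil\log_2n\rceil$ steps we have $e_t=O(\sqrt{k_0}+1)=O(\sqrt k)$.
\end{proof}

We can now state the main result of this section.

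\begin{theorem}[Low-Degree Parametrization]\label{thm-param}
Let $1\le k\le n$ and $D\ge2$ be integers, and suppose that some maximizer has at most $k$ soft blocks. In time $D^{O(k)}L^{O(1)}$ one can list at most $2^{k+1}$ polynomial maps
\[
\mathcal U:(\mathbb R^{d\times d})^S\to\mathbb R^{nd\times d},\qquad S\subseteq[n],\quad|S|\le3k,
\]
with the following properties.
\begin{itemize}
\item[{\rm(i)}] Each map has degree $O(D)$ and satisfies $\mathcal U(\bZ)_i=\bZ_i$ for $i\in S$. Its coefficients are rational, with numerators and a common denominator of $(DL)^{O(1)}$ bits.
\item[{\rm(ii)}] The image of one of the maps contains a point within Frobenius distance $n^{-D-3}$ of a maximizer.
\end{itemize}
\end{theorem}
\begin{proof}
We run the construction for both points of Lemma~\ref{lem-base} and analyze it for the good one, $\bH$. Align $\hG$ with $\bH$, and write $Y=Y_{\bH}$ and $\bX=\bA\bH$. By Lemmas~\ref{lem-slice} and~\ref{lem-base},
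\begin{equation}\label{fielderr}
\|\bA\hG-\bX\|_F=O\big(\rho\min\{\sqrt k,\rho\sqrt n\}\big).
\end{equation}

\emph{Step 1: a cubic fixed-point equation.} Compute
\[
S_0:=\{i:\dist(\bX_i)>(1-\theta/2)\sqrt2\}.
\]
If $i\in S_0$ is not soft, then $\|(\bA\hG)_i-\bX_i\|_F\ge\theta/\sqrt2$. Hence \eqref{fielderr} gives $|S_0|\le k+O(\rho^2k)\le2k$. A run with $|S_0|>2k$ is discarded.

For $i\notin S_0$, let $\bR_i$ be a rational rotation within $1/n$ of $\Pi(\bX_i)$. Define
\[
F(\bR,\bY):=\tfrac12(\bR^\top\bR-\bI)+\skw(\bY^\top\bR),
\]
and let $\mathcal J_i$ be the derivative of $F$ in its first argument at $(\bR_i,\bX_i)$. We claim that $\|\mathcal J_i^{-1}\|=O(1)$. It suffices to check this at the exact projection $\bR\in\Pi(\bX_i)$, where $\bP=\bR^\top\bX_i$ is symmetric and $\|\bP-\bI\|_F\le(1-\theta/2)\sqrt2$. For symmetric $\bm\Sigma$ and skew-symmetric $\bm\Omega$, the derivative maps
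\[
\bR(\bm\Sigma+\bm\Omega)\ \longmapsto\ \bm\Sigma+\skw(\bP\bm\Sigma)+\tfrac12(\bP\bm\Omega+\bm\Omega\bP).
\]
The symmetric part of the image is $\bm\Sigma$. The operator $\bm\Omega\mapsto\frac12(\bP\bm\Omega+\bm\Omega\bP)$ is self-adjoint, with eigenvalues $(p_a+p_b)/2$ for $a<b$, where $p_1,\ldots,p_d$ are the eigenvalues of $\bP$. These are at least $1-\|\bP-\bI\|_F/\sqrt2\ge\theta/2$, which proves the claim.

Put $\psi_i(\bR,\bY):=\bR-\mathcal J_i^{-1}F(\bR,\bY)$. For $S\supseteq S_0$, define
\[
\Psi_S(\bG;\bZ)_i:=\begin{cases}\bZ_i,&i\in S,\\ \psi_i(\bG_i,Y(\bG)_i),&i\notin S.\end{cases}
\]
This is a polynomial map of degree at most three with rational coefficients. By \eqref{fp} and Lemma~\ref{lem-proj}, $F(\hG_i,Y(\hG)_i)=\bm0$ for all $i$. Thus $\Psi_S(\hG;\hG)=\hG$.

For $i\notin S_0$, let
\[
m_i(\bG):=\max\{\|\bG_i-\bR_i\|_F,\ \|Y(\bG)_i-\bX_i\|_F\}.
\]
On the product of the complex balls of radius $2\lambda$ around $\bR_i$ and $\bX_i$, the partial derivatives of $\psi_i$ in $\bR$ and $\bY$ have norms $O(\lambda)$ and $O(1)$, respectively. Together with Lemma~\ref{lem-slice}, this yields
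\begin{equation}\label{contr}
\|\Psi_S(\bG;\bZ)-\Psi_S(\bG';\bZ)\|_F\le O(\lambda)\|\bG-\bG'\|_F
\end{equation}
for all $\bG,\bG'\in\mathcal N$ such that $m_i(\bG),m_i(\bG')\le2\lambda$ for every $i\notin S$.

\emph{Step 2: a rough parametrization of bounded degree.} Put $t_0=\lceil1/\delta\rceil+3$. We enumerate all chains
\[
S_0\subseteq S_1\subseteq\cdots\subseteq S_{t_0}=:S\quad\text{with}\quad|S_{t+1}\setminus S_t|\le\lambda k .
\]
Because $\lambda\log n\to0$, there are at most $(n+1)^{t_0\lambda k}\le2^k$ chains, and each has $|S|\le3k$. For each chain, let $\mathcal V_0(\bZ)_i$ be $\bZ_i$ if $i\in S_0$ and $\bR_i$ otherwise, and set
\[
\mathcal V_{t+1}(\bZ):=\Psi_{S_{t+1}}(\mathcal V_t(\bZ);\bZ),\qquad\mathcal V:=\mathcal V_{t_0}.
\]
Then $\deg\mathcal V\le3^{t_0}$. We show that some chain satisfies
\begin{equation}\label{rough}
\|\mathcal V(\hG)-\hG\|_F\le\lambda^2\quad\text{and}\quad m_i(\hG)\le\lambda\ \text{ for all }i\notin S.
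\end{equation}

Let $e_t=\|\mathcal V_t(\hG)-\hG\|_F$. For $i\notin S_0$, Lemma~\ref{lem-proj} applied at $\bX_i$ gives
\[
\|\bR_i-\hG_i\|_F\le\frac4\theta\|\bX_i-(\bA\hG)_i\|_F+\frac1n .
\]
By \eqref{fielderr} and $n^{-1/2}\le\rho$, it follows that $e_0=O(\rho\min\{\sqrt k,\rho\sqrt n\})$. Now let $\|\bG-\hG\|_F\le e_0$. Then $\bG\in\mathcal N$, and
\[
\sum_{i\notin S_0}\|\bG_i-\bR_i\|_F^2\le4e_0^2,\qquad
\|Y(\bG)-\bX\|_F\le O(\rho)e_0+\|\bA\hG-\bX\|_F .
\]
So $\sum_{i\notin S_0}m_i(\bG)^2=O(\rho^2k)$. The set $\mathcal E(\bG):=\{i\notin S_0:m_i(\bG)>\lambda\}$ therefore has size $O(\rho k)$, which is at most $\lambda k/2$.

Choose the chain inductively by $S_{t+1}:=S_t\cup\mathcal E(\hG)\cup\mathcal E(\mathcal V_t(\hG))$. If $e_t\le e_0$, this adds at most $\lambda k$ indices, and \eqref{contr} gives $e_{t+1}\le O(\lambda)e_t\le e_0$. So this chain is among those enumerated. Since $e_0\le\sqrt n$ and $\lambda^{t_0}\le\lambda^3/\sqrt n$, we get $e_{t_0}=O(\lambda^3)$, and \eqref{rough} follows.

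\emph{Step 3: high accuracy with linear degree.} Further iteration would make the degree exponential in $D$. We avoid this by introducing a formal parameter $s$. The equation
\begin{equation}\label{series}
\mathcal W=\mathcal V(\bZ)+s\big(\Psi_S(\mathcal W;\bZ)-\mathcal V(\bZ)\big)
\end{equation}
has a unique power series solution $\mathcal W=\sum_{j\ge0}\mathcal W_j(\bZ)s^j$. Indeed, $\mathcal W_0=\mathcal V$, and $\mathcal W_{j+1}$ is the coefficient of $s^j$ in $\Psi_S(\sum_{l\le j}\mathcal W_ls^l;\bZ)-\mathcal V$. As $\Psi_S$ is cubic, induction gives $\deg\mathcal W_j\le(2j+1)3^{t_0}$. Define
\[
\mathcal U:=\mathcal W_0+\cdots+\mathcal W_r,\qquad r:=\lceil4(D+3)/\delta\rceil .
\]
This map has degree $O(D)$. For $i\in S$ we have $\mathcal V(\bZ)_i=\bZ_i$, so \eqref{series} gives $\mathcal U(\bZ)_i=\bZ_i$.

The maps $\mathcal V$ and $\Psi_S$ have descriptions of length $L^{O(1)}$. Unrolling the recursion writes $\mathcal W_j$ as a sum over $2^{O(j)}$ trees with $O(j)$ nodes, where each node is a copy of $\mathcal V$ or a multilinear part of $\Psi_S$. This proves the bound on the bit lengths in (i). Every polynomial involved has $O(k)$ variables and degree $O(D)$, and hence $D^{O(k)}$ monomials. The recursion can thus be carried out in the stated time.

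It remains to prove (ii). Take a chain satisfying \eqref{rough} and set $\bZ=\hG$. On the complex ball $\|\bG-\hG\|_F\le\lambda$ we have $m_i(\bG)\le2\lambda$ for all $i\notin S$, so \eqref{contr} applies. For complex $s$ with $|s|\le\lambda^{-1/2}$, consider the map
\[
\bG\longmapsto(1-s)\mathcal V(\hG)+s\Psi_S(\bG;\hG)
\]
on this ball. It is $O(\lambda^{1/2})$-Lipschitz. Its values lie within $|1-s|\lambda^2+|s|\,O(\lambda^2)\le\lambda$ of $\hG$. It therefore has a unique fixed point $\bG(s)$ in the ball, which is holomorphic in $s$ as a uniform limit of polynomials.

We have $\bG(1)=\hG$, and by \eqref{series} the Taylor coefficients of $\bG(s)$ are $\mathcal W_j(\hG)$. Cauchy's estimate for $\bG(s)-\hG$ gives $\|\mathcal W_j(\hG)\|_F\le\lambda^{1+j/2}$ for $j\ge1$. Hence
\[
\|\mathcal U(\hG)-\hG\|_F\le\sum_{j>r}\lambda^{1+j/2}\le\lambda^{r/2}\le n^{-D-3}.\qedhere
\]
\end{proof}

\section{An Elimination Method with Complexity Analysis}\label{sec-alg}

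We now maximize $f$ over the images of the maps in Theorem~\ref{thm-param}. These maps may be far from feasible away from $\hG$, so we impose approximate feasibility. It is important to do so with a single inequality, since $n$ separate inequalities would cost a factor $n^{O(k)}$. Let
\[
g(\bG):=\sum_{i=1}^n\Big(\|\bG_i^\top\bG_i-\bI\|_F^2+(\det\bG_i-1)^2\Big),\qquad\zeta:=n^{-D-2}.
\]

\begin{algorithm}[ht]
\caption{Elimination Method}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} the matrix $\bC$ and integers $1\le k\le n$ and $D\ge2$.
\FOR{each map $\mathcal U$ listed in Theorem~\ref{thm-param}}
\STATE By bisection, find to within $\zeta$ the largest $t$ for which the system $g(\mathcal U(\bZ))\le\zeta^2$, $f(\mathcal U(\bZ))\ge t$ has a solution $\bZ$. Skip $\mathcal U$ if there is no such $t$.
\STATE Approximate $\mathcal U(\bZ)$ to within $\zeta$ and round its blocks to rational rotations.
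\ENDFOR
\STATE {\bf Output:} the rounded point with the largest value of $f$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper Bound]\label{thm-alg}
Suppose that $\|\bD\|\le n^{1-\delta}$ and that some solution $\hG$ of \eqref{SyncR} has at most $k$ soft blocks. Then Algorithm~\ref{alg} runs in time $D^{O(k)}L^{O(1)}$ and returns $\bG\in\sodn$ with $f(\bG)\ge f(\hG)-n^{-D}$.
\end{theorem}
\begin{proof}
If $g(\bG)\le\zeta^2$, then every block has positive determinant. Each singular value $\sigma$ satisfies $|\sigma-1|\le|\sigma^2-1|$, so $\bG$ is within $\zeta$ of $\sodn$. Since $\mathcal U(\bZ)_i=\bZ_i$ on $S$, the solutions in line 3 have norm $O(\sqrt n)$, and $|f|=O(n^2)$ on their images.

The bisection thus makes $O(D\log n)$ calls to Fact~\ref{fact-ren}. Each call involves two inequalities of degree $O(D)$ in $O(k)$ variables, with coefficients of $(DL)^{O(1)}$ bits. Knowing $\bZ$ to $(DL)^{O(1)}$ bits determines $\mathcal U(\bZ)$ to within $\zeta$. This gives the running time.

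By Theorem~\ref{thm-param}(ii), one of the images contains a point within $\zeta/n$ of a maximizer. At that point $g=O(\zeta^2/n^2)\le\zeta^2$. Within distance $1$ of $\sodn$ the gradient of $f$ has norm $O(n^{3/2})$, and line 4 moves a point by $O(\zeta)$. The output therefore has value at least $f(\hG)-O(n^{3/2}\zeta)\ge f(\hG)-n^{-D}$.
\end{proof}

Proposition~\ref{prop-soft} allows us to take $k=O(1+\kappa)$, which gives the following.

\begin{cor}\label{cor-upper}
Let $\alpha\le n^{1-\delta}$ and $2\le D\le n$. If $\beta\le(1-2\theta)\sqrt2\,n$ or $\beta\ge\sqrt2\,n$, then $\Sync(\alpha,\beta,D)$ can be solved deterministically in time $(nD^\kappa)^{O(1)}$.
\end{cor}

\begin{remark}
The hypotheses of \cite{LYS17,ZLS23} correspond to small constant values of $\kappa$ and $\beta/n$. Theorem~\ref{thm-alg} gives time polynomial in $L$ and $\log(1/\varepsilon)$ for accuracy $\varepsilon$ whenever $\kappa$ is bounded and $\beta/n$ is at most a constant below $\sqrt2$. It needs no uniqueness of the maximizer, no error bound and no tight relaxation.
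\end{remark}

\begin{remark}
Theorem~\ref{thm-alg} also benefits from structure in the noise. Suppose that $\|\bD\bG^\star\|_\infty\le(1-2\theta)\sqrt2\,n$ and that the entries of $\bC$ are bounded, as they are for rotation-valued measurements. Then the block rows of $\bD$ have norm $O(\sqrt n)$, so $\|(\bD\bE)_i\|_F=O(\rho n)$ in the proof of Proposition~\ref{prop-soft}. Hence no block is soft for any $\|\bD\|\le n^{1-\delta}$. Hard instances in this range of $\beta$ must have unbounded entries.
\end{remark}

\section{A Matching Lower Bound}\label{sec-lower}

We construct instances in which $k=\Omega(\kappa)$ blocks turn freely in a plane. Weakly coupled auxiliary blocks then impose a prescribed objective on the $k$ angles.

\subsection{Construction of the Instances}
An auxiliary block will contribute a term $|1+(\bB z)_j|$ to the objective, where $z\in\mathbb T^k$ collects the free angles. The next lemma shows that sums of such terms reproduce any trigonometric polynomial with pairwise interactions. It is proved in Appendix~\ref{app-gadget}.

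\begin{lemma}[Synthesis of Harmonics]\label{lem-gadget}
Let $2\le N\le n$, let $k,M\le n$, and put $\tau:=(50\cdot2^{12N}n^2)^{-2N}$. Let $P:\mathbb T^k\to\mathbb R$ be a sum of a rational constant and $M$ terms $\operatorname{Re}(b\,z_a^pz_{a'}^q)$, where $a\ne a'$, $(p,q)\ne(0,0)$, $|p|,|q|<N$, and $b\in\mathbb Q[\ii]$ with $|b|\le1$. Then there are $P_0\in\mathbb R$ and $\bB\in\mathbb C^{m\times k}$, with $m\le4N^2M$ and entries of modulus at most $1/(10n^2)$, such that
\[
\Big|\sum_{j=1}^m|1+(\bB z)_j|-P_0-\tau P(z)\Big|\le\frac\tau{10}\quad\text{for all }z\in\mathbb T^k .
\]
Both can be computed to any number of bits in time polynomial in that number, in $n$ and in the bit length of $P$.
\end{lemma}

Let $\bB\in\mathbb C^{m\times k}$ have entries of modulus at most $1/(10n^2)$, and assume that $n_0:=n-2k-m\ge n/2+1$. Split $[n]$ into a \emph{bulk} $I_0$ of size $n_0$, the \emph{free} indices $I_1=\{1,\ldots,2k\}$, and a set $I_2$ of $m$ \emph{auxiliary} indices, which label the rows of $\bB$. We use three ingredients.
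\begin{itemize}
\item The matrix $c^0\in\{0,1\}^{n\times n}$ equals $1$ exactly on the diagonal and on $I_0\times I_0$, $I_0\times I_2$ and $I_2\times I_0$.
\item The Hermitian matrix $w$ has $w_{ja}=\overline{w_{aj}}=n_0B_{ja}$ for $j\in I_2$ and $a\le k$, and zeros elsewhere. Its absolute row sums, and hence its norm, are at most $1/10$.
\item The vector $v\in\mathbb C^n$ vanishes on $I_2$ and equals $\ii t$ on $I_1$, where $t:=\sqrt{n/(2k)}$. On $I_0$ it has equally many entries $1$ and $-1$, and one zero if $n_0$ is odd. Thus $\|v\|^2\le2n$.
\end{itemize}
For $z=x+\ii y$, write $\langle z\rangle=\left(\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right)$. Given $\gamma\ge0$, the instance is
\begin{equation}\label{instance}
\bC_{ij}:=\langle c_{ij}\rangle\oplus\bI_{d-2},\qquad c:=c^0+w-\gamma\big(vv^*-\operatorname{Diag}(vv^*)\big),
\end{equation}
where $\operatorname{Diag}$ keeps only the diagonal. The matrix $\bC$ is symmetric and $\bC_{ii}=\bI$. The term with $\gamma$ only shifts the optimal value by a known constant. Its purpose is to hide the free blocks from the quantity $\|\bD\bG^\star\|_\infty$.

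\begin{lemma}[Optimal Value]\label{lem-value}
For the instance \eqref{instance}, both \eqref{SyncR} and \eqref{SyncO} have optimal value
\[
f_1+4n_0\max_{z\in\mathbb T^k}\sum_{j\in I_2}|1+(\bB z)_j|,\qquad f_1:=2n_0^2+2(n-n_0)+2\gamma\|v\|^2+(d-2)n^2 .
\]
\end{lemma}
\begin{proof}
Let $\bG\in\odn$. Denote the first two rows of $\bG_i$ by $\bU_i$ and the other rows by $\bV_i$, and put $\bm T_j=\sum_{a\le k}\langle w_{ja}\rangle\bU_a$. Expanding $f$ gives
\begin{align*}
f(\bG)=f_1&-\Big(2n_0^2-\Big\|\sum_{i\in I_0}\bU_i\Big\|_F^2\Big)-\gamma\Big\|\sum_i\langle\bar v_i\rangle\bU_i\Big\|_F^2-\sum_{i<j}\|\bV_i-\bV_j\|_F^2\\
&+2\sum_{j\in I_2}\Big\langle\bU_j,\sum_{i\in I_0}\bU_i+\bm T_j\Big\rangle .
\end{align*}
For $z\in\mathbb T^k$, take $\bG_i=\langle x_i\rangle\oplus\bI_{d-2}$ with the following phases: $x_i=1$ on $I_0$; $x_a=z_a$ and $x_{a+k}=-z_a$ for $a\le k$; and $x_j$ equal to the phase of $1+(\bB z)_j$ on $I_2$. The three subtracted terms vanish, so the stated value is attained in $\sodn$.

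For the upper bound, discard nonpositive terms to get
\[
f(\bG)\le f_1+\sum_{i\in I_0}\Big(2\sum_{j\in I_2}\langle\bU_j,\bU_i\rangle-\sum_{a\le k}\|\bV_a-\bV_i\|_F^2\Big)+2\sum_{j\in I_2}\langle\bU_j,\bm T_j\rangle .
\]
Choose $i\in I_0$ with the largest summand, and multiply $\bG$ on the right so that $\bG_i=\bI$. Split off the first two columns by writing $\bU_a=[\bX_a,\bY_a]$ and $\bm T_j=[\bm T_j',\bm T_j'']$. By orthogonality, the first two columns of $\bV_a$ have squared norm $2-\|\bX_a\|_F^2=\|\bY_a\|_F^2$. With $\bM_j:=n_0\bI_2+\bm T_j'$, we obtain
\[
f(\bG)\le f_1+2\sum_{j\in I_2}\big\|[\bM_j,\bm T_j'']\big\|_*-n_0\sum_{a\le k}\|\bY_a\|_F^2 .
\]
Since $\|\bm T_j'\|\le1/10$, we have $\bM_j\bM_j^\top\succeq\bI_2$ and $\det\bM_j>0$. Concavity of the trace of the square root gives
\[
\big\|[\bM_j,\bm T_j'']\big\|_*=\tr\big((\bM_j\bM_j^\top+\bm T_j''\bm T_j''^\top)^{1/2}\big)\le\|\bM_j\|_*+\tfrac12\|\bm T_j''\|_F^2 .
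\]
Moreover, $\sum_j\|\bm T_j''\|_F^2\le\|w\|^2\sum_a\|\bY_a\|_F^2$. It follows that $f(\bG)\le f_1+2\sum_j\|\bM_j\|_*$.

For $\bM\in\mathbb R^{2\times2}$, let $\pi(\bM)=\frac12(M_{11}+M_{22})+\frac\ii2(M_{21}-M_{12})$. Then $\pi(\langle u\rangle\bM)=u\,\pi(\bM)$ for $u\in\mathbb C$. If $\det\bM>0$, then also $\|\bM\|_*^2=\|\bM\|_F^2+2\det\bM=4|\pi(\bM)|^2$. With $z_a:=\pi(\bX_a)$ we thus have $|z_a|\le1$ and $\|\bM_j\|_*=2n_0|1+(\bB z)_j|$. The sum over $j$ is convex in each $z_a$, so its maximum over the polydisc is attained on $\mathbb T^k$.
\end{proof}

\begin{lemma}[Noise Level]\label{lem-noise}
There is an absolute rational constant $c_1\in(0,1)$ with the following property. Let $\alpha\le n$, $1\le k\le c_1\kappa$ and $m\le kn/\alpha$. Put $\gamma=\alpha/(4n)$ if $\beta<\sqrt2\,n$, and $\gamma=0$ otherwise. Then $n_0\ge n/2+1$, and \eqref{instance} has the form \eqref{model} with $\|\bD\|\le\alpha-1$ and $\|\bD\bG^\star\|_\infty\le\beta-1$.
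\end{lemma}
\begin{proof}
The implied constants in this proof are absolute. Put $\xi:=\sqrt{c_1}\min\{\alpha,\beta\}$. In both cases of \eqref{kappa},
\[
1\le k\le\sqrt{kn}\le\xi\quad\text{and}\quad m\le\xi ,
\]
which gives the bound on $n_0$. We take $\bG_i^\star=\langle u_i\rangle\oplus\bI_{d-2}$, where $u_i=e^{\ii v_i\phi}$ on $I_0$ and $u_i=1$ elsewhere, for an angle $\phi\in[0,\pi/2]$. Then
\[
\|\bD\|=\|c-uu^*\|\quad\text{and}\quad\|\bD\bG^\star\|_\infty=\sqrt2\max_i|(cu)_i-nu_i| .
\]

If $\beta\ge\sqrt2\,n$, let $\phi=0$. For $a\in I_1$ we then have $|(cu)_a-nu_a|\le n-9/10$.

If $\beta<\sqrt2\,n$, let $n_1\ge n/2$ be the number of nonzero entries of $v$ on $I_0$, and define $\phi$ by
\[
n_1\sin\phi=(2k-1)t+\frac{n-1}{\gamma t}.
\]
The right side is at most $2\sqrt{2kn}/\gamma$. This is $O(\xi)$, because in this case $\sqrt{kn}\le\xi\alpha/n$. So $\phi$ exists when $c_1$ is small, and $n\phi=O(\xi)$. For $a\in I_1$ we have $\sum_{j\ne a}\bar v_ju_j=\ii(n_1\sin\phi-(2k-1)t)$. Therefore
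\[
(cu)_a=1+(wu)_a+\gamma t\big(n_1\sin\phi-(2k-1)t\big)=n+(wu)_a ,
\]
and $|(cu)_a-nu_a|\le1/10$.

In both cases $|v^*u|\le n\phi+\sqrt{2kn}=O(\xi)$. So for $i\notin I_1$,
\[
|(cu)_i-nu_i|\le2k+m+2n\phi+\tfrac1{10}+\gamma(|v^*u|+1)=O(\xi).
\]
Finally, $c^0$ differs from the all-ones matrix in at most $4kn+m^2$ entries, and the all-ones matrix is within $2n\phi$ of $uu^*$ in operator norm. Hence
\[
\|c-uu^*\|\le2\sqrt{kn}+m+2n\phi+\tfrac1{10}+\gamma\|v\|^2\le\frac\alpha2+O(\xi).
\]
Since $\xi\ge1$, both claims follow when $c_1$ is small enough.
\end{proof}

\begin{remark}
Take $m=0$, and let $\alpha=\beta$ be a sufficiently large constant multiple of $n^{3/4}$. Every $z\in\mathbb T^k$ then gives a maximizer, so local strong concavity on the quotient fails at this order. The blocks $a$ and $a+k$ of these maximizers are at distance $2\sqrt2$, although they coincide in $\bG^\star$. Consequently the blockwise bound $8\|\bD\bG^\star\|_\infty/n$ of \cite[Proposition 4.2]{ZLS23} does not hold in the full range stated there. The last step of its proof replaces $\bD\hG$ by $\bD\bG^\star$, and our instances exploit the difference between the two.
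\end{remark}

\subsection{Hardness Results}
In what follows, $\alpha_n\le n^{1-\delta}$, $\beta_n$ and $12\le D_n\le n$ are sequences of positive integers computable in time $O(n)$. We define $\kappa_n$ by \eqref{kappa} and put $T_n:=nD_n^{\kappa_n}$. To exclude erratic sequences, we assume that $T_{n+1}\le T_n^2$ for large $n$.

\begin{theorem}[Lower Bound]\label{thm-lower}
Let $d\ge2$.
\begin{itemize}
\item[{\rm(i)}] Under ETH there is $\varepsilon_0>0$, independent of the three sequences, such that no algorithm solves $\Sync(\alpha_n,\beta_n,D_n)$ in time $T_n^{\varepsilon_0}$ for all large $n$.
\item[{\rm(ii)}] If $\kappa_n\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$, then $\Sync(\alpha_n,\beta_n,D_n)$ is NP-hard.
\end{itemize}
\end{theorem}
\begin{proof}
Dropping the subscript $n$, put
\[
k=\lfloor c_1\kappa\rfloor,\qquad\ell=\max\{1,\lfloor\tfrac\delta6\log_2D\rfloor\},\qquad N=2^\ell .
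\]
Then $\ell\ge\frac\delta{12}\log_2D$ and $3N^2\le D$. For large $n$ we also have $16N^5\le n^\delta\le n/\alpha$. Assume that $k\ge2$. We show that one call to $\Sync(\alpha,\beta,D)$ and polynomial additional work give the size of a maximum cut in any loopless multigraph with at most $k\ell$ vertices and at most $k\ell$ edges.

Split the vertices into $k$ groups of size at most $\ell$. For $s\in\{0,\ldots,N-1\}$, consider the Fej\'er kernel
\[
K_s(z):=\Big|\frac1N\sum_{r=0}^{N-1}\big(ze^{-2\pi\ii s/N}\big)^r\Big|^2,\qquad z\in\mathbb T .
\]
These functions are nonnegative and sum to $1$ by Parseval's identity, and $K_s(e^{2\pi\ii s/N})=1$. Given $z\in\mathbb T^k$, let group $a$ draw $s$ with probability $K_s(z_a)$, independently of the other groups. The binary digits of $s$ assign sides to the vertices of the group. Let $P(z)$ be the expected size of the resulting cut. Every cut occurs with probability one for some $z$, so $\max P$ is the size $\mathrm{MC}$ of a maximum cut.

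Each edge contributes to $P$ a trigonometric polynomial in at most two of the variables, with values in $[0,1]$ and degree less than $N$ in each. Its Fourier coefficients have modulus at most $1$, and its mean is $1/2$. So $P$ has $M\le4N^2k\ell$ nonconstant terms of the kind in Lemma~\ref{lem-gadget}, and
\[
4N^2M\le16N^5k\le kn/\alpha\le n .
\]
Round the coefficients toward zero to rationals, with error at most $1/(10n)$ each. This changes $P$ by at most $1/10$. Lemmas~\ref{lem-gadget}, \ref{lem-value} and~\ref{lem-noise} now give an instance that satisfies the promise with slack $1$, and whose optimal value obeys
\[
\big|f(\hG)-f_1-4n_0P_0-4n_0\tau\,\mathrm{MC}\big|\le\tfrac15\cdot4n_0\tau .
\]
For large $n$ we have $\log_2(1/\tau)\le3N^2\log_2n$, so $\tau\ge n^{-D}$. Round the off-diagonal blocks of $\bC$ symmetrically, with error at most $n^{-D-3}$ per entry. This takes fewer than $n^2$ bits per entry, preserves the promise, and changes $f$ by at most $\tau$. A solution of $\Sync(\alpha,\beta,D)$ thus determines $f(\hG)$ to within $2\tau$. This determines the integer $\mathrm{MC}$.

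Part (ii) follows, because a multigraph of size $\nu$ can be handled with $n=\nu^{O(1/\varepsilon)}$.

For (i), suppose that an algorithm runs in time $T_n^{\varepsilon_0}$ for all large $n$, where $\varepsilon_0\le1/2$. Writing the output takes at least $n$ steps, so $n\le T_n^{\varepsilon_0}$. It follows that $\kappa_n\log_2D_n\ge\frac12\log_2T_n$ and, as $D_n\le n$, that $\kappa_n\ge1/\varepsilon_0-1$. If $\varepsilon_0$ is small, then $k_n\ge2$ and
\[
k_n\ell_n\ge c_2\log_2T_n,\qquad c_2:=c_1\delta/48 .
\]
Fix $n_*$ beyond which all of the above holds. Given a large $\nu$, take the least $n\ge n_*$ with $k_n\ell_n\ge\nu$. Minimality gives $c_2\log_2T_{n-1}<\nu$, and hence $T_n\le2^{2\nu/c_2}$. Finding $n$, building the instance, running the algorithm and evaluating its output take time
\[
(nT_n^{\varepsilon_0})^{O(1)}=T_n^{O(\varepsilon_0)}=2^{O(\varepsilon_0\nu/c_2)} .
\]
For small $\varepsilon_0$ this contradicts Fact~\ref{fact-eth}.
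\end{proof}

Corollary~\ref{cor-upper} and Theorem~\ref{thm-lower} place the boundary of polynomial time at $\kappa\log D\asymp\log n$. For $\beta$ of order $n$, this reads as follows.

\begin{cor}[Thresholds]\label{cor-thresholds}
Let $\beta_n=\lfloor bn\rfloor$ for a rational $b>0$, and define $\alpha_n^{\rm crit}$ by the table
\begin{center}
\begin{tabular}{lcc}
\toprule
 & constant $D\ge12$ & $D=n$\\
\midrule
$b<\sqrt2$ & $n^{3/4}(\log n)^{1/4}$ & $n^{3/4}$\\
$b>\sqrt2$ & $(n\log n)^{1/2}$ & $n^{1/2}$\\
\bottomrule
\end{tabular}
\end{center}
Then $\Sync(\alpha_n,\beta_n,D)$ is solvable in polynomial time if $\alpha_n/\alpha_n^{\rm crit}$ is bounded. Under ETH it is not solvable in polynomial time if $\alpha_n/\alpha_n^{\rm crit}\to\infty$.
\end{cor}

Finally, we compare the two groups. A rotation is set free only when the signal is cancelled in two directions, which costs $\sqrt2\,n$. A reflection needs only one direction, which costs $n$. Appendix~\ref{app-O} turns this observation into the following separation.

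\begin{prop}[Hardness of the Relaxation]\label{prop-O}
Let $d\ge2$ and let $\varepsilon\in(0,\frac14]$ be rational. Consider the instances \eqref{model} with $\bG^\star\in\sodn$, $\|\bD\|\le n^{1/2+\varepsilon}$ and $\|\bD\bG^\star\|_\infty\le n$. On this class, \eqref{SyncR} can be solved to accuracy $n^{-n}$ in polynomial time, while it is NP-hard to compute the optimal value of \eqref{SyncO} to within $1/n$.
\end{prop}

\section{Conclusion}\label{sec-con}

Under deterministic noise, solving least-squares rotation synchronization to accuracy $n^{-D}$ costs $(nD^\kappa)^{\Theta(1)}$, where the lower bound assumes ETH. The parameter $\kappa$ is, up to constants, the number of blocks that the noise can set free. Our bounds do not match when $\beta/n$ tends to $\sqrt2$ from below, and they do not cover $\alpha=n^{1-o(1)}$ or growing $d$. The constants in the exponent of Algorithm~\ref{alg} are large. It would be useful to know whether a practical method, such as a Riemannian solver combined with branch-and-bound on the soft blocks, achieves the same dependence on $\kappa$.

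\appendix
\section*{\LARGE Appendix}

\section{Proof of Lemma~\ref{lem-gadget}}\label{app-gadget}
We treat one term $\operatorname{Re}(b\,z_a^pz_{a'}^q)$ with $b\ne0$, and put $h=|p|+|q|\le2N-2$. For $x,y\in\mathbb T$ and $0<\eta\le1/8$, the binomial series gives
\begin{equation}\label{binom}
|1+\eta(x+y)|=\sum_{r,s\ge0}\binom{1/2}{r}\binom{1/2}{s}\eta^{r+s}(x+y)^r(\bar x+\bar y)^s .
\end{equation}
The coefficient of $\eta^j$ involves only characters $x^{p'}y^{q'}$ with $|p'|+|q'|\le j$. Its Fourier coefficients have total modulus at most $(j+1)2^j\le4^j$.

Write $p_\pm$ and $q_\pm$ for the positive and negative parts. At order $\eta^h$, the character $x^py^q$ arises only from $r=p_++q_+$ and $s=p_-+q_-$. Its coefficient, which is also that of its conjugate, is
\[
\sigma=\binom{1/2}{r}\binom{1/2}{s}\binom{r}{p_+}\binom{s}{p_-}.
\]
For $r\ge1$ we have $|\binom{1/2}{r}|=\frac1{2r}\prod_{i=1}^{r-1}(1-\frac1{2i})\ge\frac1{2r^2}$. Hence $|\sigma|\ge1/(4h^4)$.

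We remove the other low-order characters by averaging over a finite group. Let $\Lambda\subset\mathbb Z^2$ be the lattice with the orthogonal basis $(p,q)$, $(-2q,2p)$, and let
\[
\Gamma:=\{\omega\in\mathbb T^2:\ \omega_1^p\omega_2^q=\omega_1^{-2q}\omega_2^{2p}=1\}.
\]
Then $|\Gamma|=2(p^2+q^2)$, which lies between $2$ and $4N^2$. A character sums to $|\Gamma|$ over $\Gamma$ if its exponent is in $\Lambda$, and to zero otherwise. Every vector of $\Lambda$ other than $0$ and $\pm(p,q)$ has Euclidean norm at least $2\sqrt{p^2+q^2}>h$. Therefore \eqref{binom} yields
\[
\sum_{\omega\in\Gamma}|1+\eta(\omega_1x+\omega_2y)|=Q(\eta)+2|\Gamma|\sigma\eta^h\operatorname{Re}(x^py^q)+R,\qquad|R|\le2|\Gamma|(4\eta)^{h+1},
\]
where $Q$ is an explicit polynomial of degree at most $h$ that does not depend on $x$ or $y$.

Define $\eta$ by $2|\Gamma||\sigma|\eta^h=\tau|b|$. Then $\eta^h\le h^4\tau$, and $h^{4/h}\le5$ gives
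\[
\eta\le5\tau^{1/(2N)}=\frac{2^{-12N}}{10n^2},\qquad
|R|\le\frac{4^{h+1}\eta\tau}{|\sigma|}\le2^{12N}\eta\tau\le\frac\tau{10n^2}.
\]
Choose $\chi_1,\chi_2\in\mathbb T$ such that $\chi_1^p\chi_2^q$ is the phase of $b/\sigma$. For each $\omega\in\Gamma$, give $\bB$ a row with the entries $\eta\chi_1\omega_1$ and $\eta\chi_2\omega_2$ in the columns $a$ and $a'$. These rows contribute
\[
Q(\eta)+\tau\operatorname{Re}(b\,z_a^pz_{a'}^q)+R
\]
to $\sum_j|1+(\bB z)_j|$. Summing over the $M\le n$ terms and collecting the constants in $P_0$ proves the estimate. All quantities are obtained from rationals and roots of unity by polynomially many arithmetic operations and extractions of roots, so they can be computed as claimed. \qed

\section{Proof of Proposition~\ref{prop-O}}\label{app-O}
For \eqref{SyncR}, take $\delta=1/4$ and $\theta=1/8$, so that $(1-2\theta)\sqrt2>1$. Proposition~\ref{prop-soft} gives $O(1)$ soft blocks, and Theorem~\ref{thm-alg} applies with $D=n$.

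For \eqref{SyncO}, we reduce from the maximum cut problem on a simple graph with vertex set $[\nu]$ and edge set $E$. Take $n=\lceil(9\nu)^{1/(2\varepsilon)}\rceil$ and $I_0=[n]\setminus[\nu]$, and put $n_0=n-\nu$. Let $\bC_{ij}=c_{ij}\oplus\bI_{d-1}$, where
\[
c_{ij}=\begin{cases}1,&\text{if }i=j\text{ or }i,j\in I_0,\\ -1/\nu,&\text{if }\{i,j\}\in E,\\ 0,&\text{otherwise.}\end{cases}
\]
Let $\bG_i^\star=\bI$ for all $i$. The matrix $(c_{ij}-1)$ has at most $2\nu n$ nonzero entries, each of modulus at most $2$. Hence $\|\bD\|\le3\sqrt{\nu n}\le n^{1/2+\varepsilon}$. Its row sums lie in $[-n,0]$, so $\|\bD\bG^\star\|_\infty\le n$.

For $\bG\in\odn$, let $\bm u_i$ be the first row of $\bG_i$ and let $\bV_i$ consist of the other rows. With $f_1=n_0^2+\nu+(d-1)n^2$, we have
\[
f(\bG)\le f_1-\sum_{i\in I_0}\sum_{a\le\nu}\|\bV_a-\bV_i\|_F^2-\frac2\nu\sum_{\{a,b\}\in E}\langle\bm u_a,\bm u_b\rangle .
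\]
Choose $i\in I_0$ with the smallest inner sum and normalize $\bG_i=\bI$. Write $\bm u_a=(x_a,\bm y_a)$ with $x_a\in[-1,1]$. As in Lemma~\ref{lem-value}, $\|\bV_a-\bV_i\|_F^2\ge\|\bm y_a\|^2$. All degrees are less than $\nu$, so
\[
-\frac2\nu\sum_{\{a,b\}\in E}\langle\bm y_a,\bm y_b\rangle\le\sum_{a\le\nu}\|\bm y_a\|^2 .
\]
It follows that $f(\bG)\le f_1-\frac2\nu\sum_{\{a,b\}\in E}x_ax_b$. The right side is multilinear in $x$, so it is largest at some $x\in\{\pm1\}^\nu$. For such $x$, equality holds with $\bG_a=x_a\oplus\bI_{d-1}$ on $[\nu]$ and $\bG_i=\bI$ on $I_0$. The optimal value is therefore $f_1+\frac2\nu(2\,\mathrm{MC}-|E|)$, and knowing it to within $1/n$ determines $\mathrm{MC}$. \qed

\end{document}
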